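# The Value of Arbitrary Side Information in Rating Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

How many ratings is a social graph worth? Sharp answers are known when the users form a few clusters of identical taste and the graph comes from a block model. We remove both assumptions. Each user may have her own rating distribution for each of finitely many item types, and the side information may depend on these distributions in any way. We prove that exact recovery of the types of $m$ items always has a sharp threshold. The threshold solves $N\,I(N)=m\log m$, where $I$ is a Chernoff–Hellinger divergence between posterior means. Evaluating this formula shows that graphs of bounded degree have a large effect. With $n\gg m\log m$ users, the cost of learning two rating vectors falls from order $\sqrt{nm\log m}$ to order $m\log m$ at the Kesten–Stigum threshold, and we find the exact constant on both sides. With $r$ noisy user features, the cost is of order $m\log m+\sqrt{rm\log m}$.

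## 1 Introduction

A recommender system usually knows more about its users than their ratings. It may have a friendship graph, group memberships or demographic features. Such information matters most when the typical user has rated almost nothing.

Ahn, Lee, Cha and Suh [1] were the first to measure this benefit exactly. They considered two clusters of users, one binary rating vector per cluster, and a graph from the stochastic block model (SBM). They found the number of ratings needed to recover the rating matrix. They then asked for a theory that allows non-binary ratings, different tastes within a cluster, and feature-based side information.

Their result also leaves the benefit of sparse graphs unexplained. If every user must be classified correctly, a graph of bounded degree gives no asymptotic gain. That requirement combines two tasks. The first is to learn what the items are, which in [1] means learning the two rating vectors. The second is to learn each user's taste from ratings of known items, which is a supervised problem. We determine the cost of the first task for arbitrary side information.

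**Main contributions.** Theorem 1 gives the optimal sample complexity, with its sharp constant, for every joint model of tastes and side information. The users need not be clustered, independent or exchangeable, and the graph may be random or fixed. Although the posterior may have arbitrary dependence across users, only its mean enters the formula.

We draw three consequences in the binary setting of [1].

- The two-term form of the threshold in [1] holds for all side information that treats the two clusters symmetrically (Corollary 1).
- A bounded-degree SBM above the Kesten–Stigum threshold reduces the cost of learning the rating vectors by a factor of order $\sqrt{n/(m\log m)}$. Below that threshold the graph cannot be reliably distinguished from an Erdős–Rényi graph, yet it can save an arbitrarily large constant factor (Theorem 2).
- For noisy features we obtain the minimax order, which can be far below the number of features (Theorem 3).

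**Related works.** The threshold of [1] has been extended to discrete preferences [2], hierarchical clusters [3], two similarity graphs [4] and hypergraphs [5]. Each of these works fixes a block model and treats the users of a cluster as statistically identical. Error bounds for graph regularization and noisy features appear in [6, 7, 8].

The Chernoff–Hellinger divergence is due to Abbe and Sandon [9]. For exact community recovery with side information passed through a known channel, see [10, 11]. Here the channel from an item to its ratings has order $n$ unknown parameters, and it may be far from learnable at the threshold.

The closest work in spirit is that of Ndaoud [12], who showed that clustering an isotropic two-component Gaussian mixture is as easy as supervised classification. Ndaoud, Sigalla and Tsybakov [13] proved a sufficient condition of order $\sqrt{nm\log m}$ for the unbalanced bipartite SBM without side information, and showed that a supervised oracle needs the same order. These analyses use explicit estimators or posteriors, which are unavailable in our setting.

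Our proofs adapt several known ideas: validation of a short list [14], the minimax argument behind hard-core sets [15], sequential coupling [16], pinning [17], and leave-one-out estimation [18].

**Notation.** Let $\mathcal Y$ be the finite set of rating values and $\mathcal Z=[n]\times\mathcal Y$. For functions on $\mathcal Z$, let $\langle f,g\rangle=\frac1n\sum_z f(z)g(z)$ and $\|f\|^2=\langle f,f\rangle$. We write $\mathrm{PP}(k,u)$ for the Poisson process on $\mathcal Z$ with intensity $ku/n$, and $\sum_\omega f$ for the sum of $f$ over the points of $\omega$. If $\omega\sim\mathrm{PP}(k,u)$, then
$$\log \mathbb E\exp\Big(\sum\nolimits_\omega f\Big)=k\langle u,e^f-1\rangle. \tag{1}$$
The constants $c,C>0$ depend only on fixed parameters. "W.h.p." means with probability $1-o(1)$.

## 2 Model

There are $n$ users and $m$ items. Item $j$ has a hidden type $S_j\in[K]$. The types are i.i.d. from a law $\pi$ with full support.

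A *table* is a function $u:\mathcal Z\to[\theta,1]$ with $\sum_y u(i,y)=1$ for each user $i$. An *instance* is a pair $(w,G)$. Here $w=(w_1,\dots,w_K)$ consists of tables, and $w_a(i,y)$ is the probability that user $i$ gives rating $y$ to an item of type $a$. The side information $G$ is an arbitrary object.

A *model* is any probability law $\mu$ on a finite set of instances, of any size. The instance is independent of $S$. The parameters $K\ge2$, $\mathcal Y$, $\pi$ and $\theta>0$ are fixed, while $m$ and $\mu$ vary with $n\to\infty$.

**Observation model.** The estimator knows the model and sees $G$. Each user–item pair is rated a Poisson$(N/nm)$ number of times, independently. This is the with-replacement version of the sampling in [1], and $N$ is the expected number of ratings. Put
$$L=N/m,\qquad q=(\log m)/L .$$
Given the instance and $S$, the ratings of the items are independent processes $\omega_j\sim\mathrm{PP}(L,w_{S_j})$.

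**The binary model.** The setting of [1] corresponds to $\mathcal Y=\{\pm1\}$, user labels $\sigma\in\{\pm1\}^n$, and four types $a=(a_+,a_-)\in\{\pm1\}^2$, with
$$w_a(i,y)=\tfrac12(1+\delta y\,a_{\sigma_i}),\qquad \delta=1-2\theta\in(0,1).$$
Each of the two types with $a_+\ne a_-$ has probability $\gamma/2$, and each of the other two has probability $(1-\gamma)/2$. The rating matrix is $R_{ij}=(S_j)_{\sigma_i}$. Write $\bar\sigma=\frac1n\sum_i\sigma_i$.

**Performance metric.** An estimator succeeds if it outputs the partition of the items into types. In the binary model with $|\bar\sigma|\le\frac12$, this amounts to recovering the unordered pair of rating vectors, because the average rating of a class identifies the two types with $a_+=a_-$.

**Goal.** We seek the least $N$ at which the probability of error can tend to zero, both in the worst case over instances and on average under $\mu$.

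## 3 Optimal sample complexity

The Chernoff–Hellinger divergence of two tables is
$$D(u,u')=\max_{0\le s\le1}\big(1-\langle u^{1-s},u'^{\,s}\rangle\big).$$
It is convex and satisfies $\frac18\|u-u'\|^2\le D(u,u')\le1$.

A *labeled rating* is a triple $(a,i,y)$ drawn with probability $\pi_aw_a(i,y)/n$. For a law $\nu$ on instances, let $\bar w^{\,t}$ be the posterior mean of $w$ given $G$ and $t$ independent labeled ratings.

**Definition 1.** The *quality curve* of $\nu$ and its *critical sample size* are
$$I_\nu(t)=\min_{a\ne b}\mathbb E_\nu D(\bar w^{\,t}_a,\bar w^{\,t}_b),\qquad N^\star(\nu)=\min\{t\in\mathbb N:\ t\,I_\nu(t)\ge m\log m\}.$$
For $0<\xi<1$, let $\mathcal P_\xi$ be the set of laws $\nu\le\mu/\xi$. Let $\mathcal P_0$ be the set of all laws on the support of $\mu$. Put $N^\star_\xi=\sup_{\nu\in\mathcal P_\xi}N^\star(\nu)$.

By convexity, $I_\nu$ is nondecreasing. Since $D\le1$, we have $N^\star(\nu)\ge m\log m$.

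**Theorem 1.** *Assume $m=\omega(\log^2n)$ and $N\le nm$. Fix $\epsilon\in(0,\frac12)$ and $\xi\in[0,1)$. The following hold for every sequence of models.*

*(a) If $N\ge(1+\epsilon)N^\star_\xi$, some estimator has error probability $o(1)$ uniformly over the support of $\mu$, outside a set of $\mu$-measure at most $K^2\xi$.*

*(b) If $N\le(1-\epsilon)N^\star_\xi$, there is $\nu\in\mathcal P_\xi$ under which every estimator errs with probability at least $\epsilon/2-o(1)$.*

*Proof:* See Sec. 5. □

Taking $\xi=0$ shows that **every class of instances has a sharp worst-case threshold, equal to $N_0^\star$.**

For $\xi>0$, the optimal average error under $\mu$ is at most $K^2\xi+o(1)$ in case (a) and at least $\xi\epsilon/2-o(1)$ in case (b). The parameter $\xi$ is needed because a general random graph might be useful only with probability one half. For the SBM, the answer will not depend on $\xi$.

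**Implications on matrix recovery.** In the binary model, let
$$N_{\rm sat}=\frac{2m\log m}{(\sqrt{1-\theta}-\sqrt\theta)^2}.$$
This is the level at which the gain from the graph saturates in [1].

**Corollary 1.** *Keep the assumptions of Theorem 1. Consider a binary model that is invariant under $(\sigma,G)\mapsto(-\sigma,G)$ and has $\bar\sigma\to0$ in probability.*

*If $G$ and $t$ labeled ratings suffice to recover $\sigma$ w.h.p., then $N\ge(1+\epsilon)\max\{t,N_{\rm sat}\}$ suffices to recover $R$ w.h.p. Conversely, if $R$ can be recovered w.h.p., then $N\ge(1-o(1))N_{\rm sat}$, and $G$ with $\lceil(1+\epsilon)N\rceil$ labeled ratings suffices to recover $\sigma$ w.h.p.*

*Proof:* For the true tables, each $D(w_a,w_b)$ converges in probability, and the least limit is $m\log m/N_{\rm sat}$. By convexity, this bounds $I_\mu$ from above up to $o(1)$. Once $\sigma$ is recoverable, the bound is attained up to $o(1)$, uniformly over $\mathcal P_\xi$ for each fixed $\xi>0$.

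Theorem 1(a) therefore gives $S$ up to exchanging the two clusters. By invariance, either version of $S$ turns the ratings into a valid labeled sample, for $\sigma$ or for $-\sigma$. Both versions yield $R$ w.h.p.

Conversely, $R$ determines the partition, so Theorem 1(b) applies. Also, $\lceil(1+\epsilon)N\rceil$ labeled ratings suffice w.h.p. to simulate the observations for a known $S$, and $R$ and $S$ determine $\sigma$. □

**Sparse social graphs.** Let the $\sigma_i$ be independent uniform signs. Join $i$ and $j$ with probability $\frac dn(1+\rho\sigma_i\sigma_j)$, for fixed $d\ge0$ and $|\rho|<1$. Put $\lambda=d\rho^2$, so that the Kesten–Stigum threshold is $\lambda=1$. Define
$$\varphi(x)=1-\sqrt{1-\delta^2x^2},\qquad \chi=\sum_{\ell\ge0}d^\ell\varphi(\delta\rho^\ell).$$

Consider a Poisson$(d)$ Galton–Watson tree with a uniform root label $\varsigma$. Each child copies its parent's label with probability $(1+\rho)/2$ and takes the opposite label otherwise. Let $X^{(h)}$ be the conditional mean of $\varsigma$ given the tree and the labels at depth $h$, and let $X_\infty=\lim_hX^{(h)}$. Set
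$$I_\infty=\min\Big\{\mathbb E\varphi(X_\infty),\ \max_{0\le s\le1}\mathbb E\Big[1-\tfrac12\sum_{y=\pm1}(1+\delta y)^{1-s}(1+\delta yX_\infty)^s\Big]\Big\}.$$

**Theorem 2.** *In this model, suppose $m=\omega(\log^2n)$ and $m\log m=o(n)$. For every fixed $\xi\in(0,1)$,*
$$N^\star_\xi=(1+o(1))\cdot\begin{cases}\sqrt{nm\log m/(\gamma\chi)},&\lambda<1,\\[2pt] m\log m/I_\infty,&\lambda>1.\end{cases}$$

*Proof:* See Sec. 6. □

**Example 1** ($n=m^2$). Without a graph, the cost is of order $m^{3/2}\sqrt{\log m}$. Any graph with $\lambda>1$ reduces it to order $m\log m$. In both cases almost every user has rated nothing.

**Remark 1.** For $\lambda<1$, the graph is contiguous to an Erdős–Rényi graph [20]. Nevertheless $\chi\ge\delta^4/(2(1-\lambda))$, so the saving is unbounded as $\lambda\uparrow1$. The $\ell$-th term of $\chi$ comes from pairs of raters at graph distance $\ell$.

**Noisy features.** Let $\Pi$ be a known orthogonal projector of rank $r$ on $\mathbb R^n$, with $\Pi_{ii}\le Ar/n$ for a constant $A$. Its range may be spanned by user features, or by Laplacian eigenvectors of a fixed network.

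**Theorem 3.** *Fix $\alpha>0$ small enough in terms of $A$, and let $m\to\infty$. Consider the binary model whose support is the set of all $\sigma$ with $|\bar\sigma|\le\frac12$ and $\sigma^\top\Pi\sigma\ge\alpha n$, assumed nonempty. Then*
$$N^\star_0=\Theta\big(m\log m+\sqrt{rm\log m}\big).$$

*Proof:* See Sec. 6. □

Table 1: **Cost of learning the two rating vectors when $m\log m\ll n$.**

| Side information | Optimal sample complexity |
|---|---|
| none | $\sqrt{nm\log m/(\gamma\varphi(\delta))}$ |
| SBM with $\lambda<1$ | $\sqrt{nm\log m/(\gamma\chi)}$ |
| $r$ noisy features | $\Theta(m\log m+\sqrt{rm\log m})$ |
| SBM with $\lambda>1$ | $m\log m/I_\infty$ |
| the two clusters | $N_{\rm sat}$ |

## 4 Proposed algorithm

The algorithm converts supervised learners into an estimator that needs no labels. It takes exponential time.

A *test* is a pair $(s,f)$ with $s\in[0,1]$ and $f:\mathcal Z\to[-F,F]$, where $F=\log(1/\theta)$. Its *score* for types $a<b$ is
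$$\Gamma(s,f)=(1-s)\langle w_a,1-e^{sf}\rangle+s\langle w_b,1-e^{-(1-s)f}\rangle .$$
The score is linear in $w$ and at most $1$. By the weighted AM–GM inequality, its maximum over tests is $D(w_a,w_b)$, attained with $f=\log(w_b/w_a)$. A *learner* maps $G$ and $t$ labeled ratings to a test, possibly at random.

**Algorithm description.** We are given one learner for each pair $a<b$, and $N=(1+\epsilon)t$. Put $\eta=\epsilon/20$ and split the items into $\lceil2/\eta\rceil$ nearly equal folds. For each union $U$ of two folds, the stages below partition $U$. Every two items lie in some such $U$, so these partitions determine the output.

Assign each rating of an item outside $U$ to *validation* with probability $\eta$, and to *training* otherwise.

*Stage 1 (Listing).* For every guess $S'\in[K]^m$, form a stream of labeled ratings as follows. Repeatedly draw $a\sim\pi$ and take a random unused training rating from the items with $S'_j=a$. Stop if there is none.

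Run the following *resampling procedure* on this stream $\lceil e^m\rceil$ times. For each symbol read:

- with probability $1-\eta$, copy it to the output;
- with probability $\eta/t$, output a uniform element of $[K]\times\mathcal Z$ instead;
- otherwise, output nothing.

Stop after $t$ outputs, and drop any run that exhausts the stream.

Give each resulting sample to each learner. For every returned test $(s,f)$ and every multiple $\beta$ of $1/N$ in $[-F,F]$, list the pair
$$\phi_{ab}=(1-\eta)s(f+\beta),\qquad \phi_{ba}=-(1-\eta)(1-s)(f+\beta).$$
A *candidate* consists of one listed pair for each $a<b$. Write $h_{ab}=1-e^{\phi_{ab}}$ for $a\ne b$.

*Stage 2 (Validation).* An item outside $U$, with validation ratings $\omega'$, *passes* label $a$ if
$$\sum\nolimits_{\omega'}(h_{ab}-c_0h_{ab}^2)\ge(1+2\eta)\,\eta\log m\qquad\text{for all }b\ne a.$$
The constant $c_0$ is fixed in (2) below. Accept a candidate if each label $a$ is passed by at least $\pi_am/2$ items. Choose any accepted candidate.

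*Stage 3 (Classification).* Give item $j\in U$ the label $a$ if $\sum_{\omega_j}\phi_{ab}<0$ for all $b\ne a$. At most one label qualifies, since $\phi_{ab}$ and $\phi_{ba}$ are multiples of one function with opposite signs.

**Remark 2.** Guessing all the types costs $O(m)$ bits, while validation supplies order $m\log m$ bits of evidence. This is why labels are unnecessary. Resampling handles a different problem: a learner's expected score might come entirely from rare samples.

**Theoretical performance guarantee.**

**Theorem 4.** *Assume $m=\omega(\log^2n)$ and $N\le nm$. The algorithm succeeds w.h.p., uniformly over the instances on which every learner has expected score at least $m\log m/t$.*

*Proof:* See Sec. 5.1. □

## 5 Proof of Theorem 1

### 5.1 Achievability

We first show that resampling reaches rare events from a typical stream.

**Lemma 1.** *Let $p$ be a law on a finite set $\Omega$, let $t\ge2$, and let $\Phi:\Omega^t\to[0,1]$ have mean $x>0$ under $p^{\otimes t}$. Run the resampling procedure with alphabet $\Omega$ on an infinite i.i.d. stream from $p$. Let $Z=\mathbb E[\Phi(\text{output})\mid\text{stream}]$. Then*
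$$\mathbb E\log(1/Z)\le C\,(1+\log(1/x))\log(t|\Omega|),$$
*where $C$ depends only on $\eta$.*

*Proof:* Let $Q=\Phi p^{\otimes t}/x$. Then $\mathrm{KL}(Q\|p^{\otimes t})\le\log(1/x)$ and $\mathbb E_Q\log\Phi\ge\log x$.

We construct a guided procedure whose output has law $Q$. Given the output so far, let $r$ be the density with respect to $p$ of the next symbol under $Q$. Put $v=\mathbb E_p((1-\eta)r-1)_+$.

On reading $z$, copy it with probability $\min\{1,(1-\eta)r(z)\}$. The overall probability of not copying is $\eta+v$. When not copying, output with probability $v/(\eta+v)$ a symbol drawn proportionally to $((1-\eta)r-1)_+\,p$. One step therefore outputs $z$ with probability $(1-\eta)r(z)p(z)$. So the output has law $Q$, and each output symbol takes $1/(1-\eta)\le2$ steps on average.

Let $k_r=\mathbb E_p[r\log r-r+1]$. Averaged over the symbol read, the divergence between one guided step and one original step is at most
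$$C\,\mathbb E_p\min\{(r-1)^2,1\}+v\log(t|\Omega|)+2/t\ \le\ Ck_r\log(t|\Omega|)+2/t .$$
The first term pays for the decision to copy, and the others pay for the decision to insert and the symbol inserted. The inequality holds because $\min\{(r-1)^2,1\}$ and $((1-\eta)r-1)_+$ are both at most $C(r\log r-r+1)$.

By the chain rule, the expected divergence between the two runs, given the stream, is at most $C\log(1/x)\log(t|\Omega|)+4$. Given the stream, Jensen's inequality bounds $\log Z$ from below by the guided expectation of $\log\Phi$ minus that divergence. Taking expectations finishes the proof. □

*Proof of Theorem 4:* Fix the instance. Condition on $S$ having type frequencies $\pi+o(1)$ in each fold. The hypothesis implies $t\ge m\log m$.

*Step 1 (The list contains a good candidate).* Each learner has expected score at least $(1+\epsilon)q$. Since scores are at most $1$, it attains a score of at least $(1+\epsilon/2)q$ with probability $x\ge\epsilon q/2\ge\epsilon/(2N)$.

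For the guess $S'=S$, the stream is an initial segment of an i.i.d. sequence of labeled ratings. Its length exceeds $(1+2\eta)t$ w.h.p., because $(1-\eta)^2(1+\epsilon)>1+2\eta$.

Apply Lemma 1, with $\Phi$ the probability that the learner attains this score. The bound is $O(\log^2(nm))=o(m)$, so $Z\ge e^{-m/2}$ w.h.p. A run needs more than $(1+2\eta)t$ symbols with probability at most $e^{-ct}=o(e^{-m/2})$, whatever the stream. Hence w.h.p. some run yields a test with $\Gamma\ge(1+\epsilon/2)q$.

For this test, put $A_1=\langle w_a,e^{sf}\rangle$ and $A_2=\langle w_b,e^{-(1-s)f}\rangle$. Adding $\beta=\log(A_2/A_1)\in[-F,F]$ to $f$ makes both quantities equal to $A_1^{1-s}A_2^s\le1-\Gamma$. Rounding $\beta$ changes them by $O(1/N)=o(q)$.

By strong convexity of the exponential on bounded intervals, there is $c_0>0$ such that
$$1-e^{(1-\eta)x}\ge(1-\eta)(1-e^x)+2c_0\big(1-e^{(1-\eta)x}\big)^2\qquad(|x|\le2F). \tag{2}$$
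Thus w.h.p. some candidate satisfies
$$\langle w_a,h_{ab}\rangle\ge(1+3\eta)q+2c_0\langle w_a,h_{ab}^2\rangle\qquad\text{for all }a\ne b.$$

*Step 2 (It is accepted).* Take an item of type $a$, and put $V=\eta L\langle w_a,h_{ab}^2\rangle$. The mean of its validation sum exceeds the threshold by at least $\eta^2\log m+c_0V$, and the variance is at most $CV$. By Chebyshev's inequality, the item passes $a$ with probability $1-O(1/\log m)$. So the candidate is accepted w.h.p.

*Step 3 (Every accepted candidate is sound).* Say that type $a'$ *fits* label $a$ if $\langle w_{a'},h_{ab}\rangle\ge(1+\eta)q$ for all $b\ne a$.

Choose $c_1>0$ so that $e^{c_1(h-c_0h^2)}-1\le c_1h$ on the bounded range of the functions $h_{ab}$. By (1) and Markov's inequality, an item whose type does not fit $a$ passes $a$ with probability at most $m^{-c_1\eta^2}$. If no type fits $a$, the candidate is accepted with probability at most
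$$2^m\,m^{-c_1\eta^2\pi_am/2}=e^{-\omega(m)} .$$
There are $e^{O(m)}$ candidates, and the list is independent of the validation ratings. So w.h.p., in every accepted candidate, each label is fitted by some type.

*Step 4 (Classification).* The chosen candidate is independent of the ratings in $U$. If $a'$ fits $a$, then by (1) an item of type $a'$ has $\sum_{\omega_j}\phi_{ab}\ge0$ with probability at most $m^{-1-\eta}$. It therefore receives label $a$ with probability at least $1-Km^{-1-\eta}$.

In particular, no type fits two labels. Since every label is fitted, fitting is a bijection between types and labels. A union bound over the items and the boundedly many sets $U$ completes the proof. □

*Proof of Theorem 1(a):* Let $t=N^\star_\xi$, and thin the ratings so that $N=(1+\epsilon)t$. Fix $a<b$. Since the score is linear in $w$, the best expected score under a law $\nu$ is $\mathbb E_\nu D(\bar w^{\,t}_a,\bar w^{\,t}_b)$. For $\nu\in\mathcal P_\xi$, this is at least $m\log m/t$.

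The expected-score vectors of randomized learners, indexed by instances, form a compact convex set. So does $\mathcal P_\xi$. By the minimax theorem, one learner has expected score at least $m\log m/t$ under every $\nu\in\mathcal P_\xi$.

If $\xi=0$, this includes every point mass on the support. If $\xi>0$, the instances on which the learner falls short have $\mu$-measure less than $\xi$, since otherwise conditioning $\mu$ on them would give a law in $\mathcal P_\xi$. Now apply Theorem 4. □

### 5.2 Converse

Choose $\nu\in\mathcal P_\xi$ with $N^\star(\nu)\ge N/(1-\epsilon)$. More ratings can only help, so we may assume $N\ge(1-\epsilon)m\log m$. Let $T=\lceil N/(1-\epsilon)\rceil-1$. Then $T\ge(1+\epsilon)N$ for large $n$, and some pair $a\ne b$ satisfies
$$\mathbb E D(\bar w^{\,T}_a,\bar w^{\,T}_b)\le(1-\epsilon+o(1))q .$$
We will find many items of type $a$ that could plausibly have type $b$. The difficulty is that the ratings of one item are dependent once $w$ is integrated out.

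*Step 1 (A genie that stabilizes the posterior).* Let $\tau$ be uniform on $[0,\tau_0]$, where $\tau_0=\epsilon N/4$. Give the estimator $\tau$ and a labeled sample of Poisson$(\tau)$ size.

Fix $S$ with type frequencies $\pi+o(1)$. In this subsection $\eta=\epsilon/12$. Let $B$ be a set of $\lfloor m^{1-3\eta}\rfloor$ items of type $a$, and put $u_s=(1-s)w_a+sw_b$. We use three kinds of experiment, in all of which $S$ is treated as known:

- $\mathcal F_0$ contains all observations except the ratings of the items in $B$;
- $\mathcal F_j$, for $j\in B$, contains all observations except $\omega_j$;
- $\mathcal F_{j,s}$ contains $\mathcal F_j$ and a further process $\omega\sim\mathrm{PP}(L,u_s)$.

In any experiment, bars denote posterior means. Define
$$g_s=\frac{\bar w_b-\bar w_a}{\bar u_s},\qquad f=\log\frac{\bar w_b}{\bar w_a}=\int_0^1g_s\,ds .$$
A *$k$-extension* of an experiment adds a process $\mathrm{PP}(k,u_{s'})$, for some $s'\in[0,1]$ and $k\le|B|L$. Adding a single point with law $u_{s'}/n$ also counts as a $1$-extension. Primes on $g_s$ and $\bar u_s$ refer to the extended experiment.

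**Lemma 2.** *In each of the three kinds of experiment, $\mathbb ED(\bar w_a,\bar w_b)\le(1-\epsilon+o(1))q$. Moreover, for all $s$ and every $k$-extension,*
$$\mathbb E\|g_s\|^2\le Cq,\qquad \mathbb E\|g'_s-g_s\|^2\le Cqk/N .$$
*The same two bounds hold for $f$.*

*Proof:* Set $\tau$ equal to any value $x\le2\tau_0$. The experiment can then be simulated from $G$ and a labeled sample of Poisson$((1+2\epsilon/3)N)$ size. This size exceeds $T$ with probability at most $e^{-cN}=o(q)$. Convexity of $D$ gives the first claim. It also gives
$$J(x):=\mathbb E\langle\bar u_s,g_s^2\rangle\le Cq .$$

Since $\bar u_s$ and $\bar u_sg_s$ are posterior means, adding observations increases $J$ by exactly
$$\mathbb E\langle\bar u'_s,(g'_s-g_s)^2\rangle\ge\theta\,\mathbb E\|g'_s-g_s\|^2 .$$
In particular, $J$ is monotone in the information available.

A Poisson $k$-extension can be simulated by raising $x$ by $k/\pi_{\min}$. So it increases $J$ by at most $J(x+k/\pi_{\min})-J(x)$. A single point increases $J$ by at most $\pi_{\min}^{-1}\,dJ/dx$, because $dJ/dx$ is the increase from one more labeled rating. Averaged over $x\in[0,\tau_0]$, either increase is at most $kJ(2\tau_0)/(\pi_{\min}\tau_0)\le Cqk/N$. Integrating over $s$ gives the bounds for $f$. □

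*Step 2 (Calibration).* Let $\omega\sim\mathrm{PP}(k,u)$ for a fixed table $u$, and let $\zeta,\zeta'$ be independent points with law $u/n$. Let $H_\omega$ be a bounded function on $\mathcal Z$ that depends on $\omega$, and write $\nabla_\zeta H=H_{\omega+\zeta}-H_\omega$. The Skorokhod isometry for Poisson processes [19] states that
$$\mathbb E\Big[\sum_{z\in\omega}H_{\omega-z}(z)-k\langle u,H_\omega\rangle\Big]^2=k\,\mathbb E\langle u,H_\omega^2\rangle+k^2\,\mathbb E\big[\nabla_\zeta H(\zeta')\,\nabla_{\zeta'}H(\zeta)\big].$$
By Cauchy–Schwarz and $u\le1$, the right side is at most
$$k\,\mathbb E\|H_\omega\|^2+k^2\,\mathbb E\|\nabla_\zeta H\|^2. \tag{3}$$

**Lemma 3.** *Let $H$ be obtained from $g_s$ or $f$ by applying, pointwise, a $C$-Lipschitz function that vanishes at $0$. In each of the three kinds of experiment,*
$$\mathbb E\langle w_a-\bar w_a,H\rangle^2\le Cq/N,$$
*and likewise for $b$.*

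*Proof:* The observed ratings of type $a$ form a process $\omega\sim\mathrm{PP}(k,w_a)$ with $k=\Theta(N)$. Apply (3) conditionally on the instance and the other observations, and then use Lemma 2. This shows that the observable statistic $k^{-1}\sum_{z\in\omega}H_{\omega-z}(z)$ estimates $\langle w_a,H\rangle$ with mean squared error at most $Cq/N$. The posterior mean $\langle\bar w_a,H\rangle$ does at least as well. □

*Step 3 (The likelihood ratio is nearly a product).* Let $f_j$ denote $f$ in the experiment $\mathcal F_j$, and put $V_j=\sum_{\omega_j}f_j$. Let $\Lambda_j$ be the change in the log-likelihood of all observations when $S_j$ is changed from $a$ to $b$.

**Lemma 4.** *For $j\in B$,*
$$\Pr\big(V_j\ge-2\eta\log m,\ \Lambda_j<V_j-1\big)\le Cm^{-1+2\eta}\log m .$$

*Proof:* Let $P_s$ be the law of $\omega\sim\mathrm{PP}(L,u_s)$ given $\mathcal F_j$. Then $\omega_j\sim P_0$ and $\Lambda_j=\log(P_1/P_0)(\omega_j)$.

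Up to a factor independent of $s$, the probability $P_s(\omega)$ equals $\mathbb E[\prod_{z\in\omega}u_s(z)\mid\mathcal F_j]$. Write $g_s^\omega$ for $g_s$ in $\mathcal F_{j,s}$, and keep $g_s$ and bars for $\mathcal F_j$. Differentiating gives
$$\partial_s\log P_s(\omega)=\sum_{z\in\omega}g_s^{\omega-z}(z).$$
Define $V(s)=\sum_\omega\log(\bar u_s/\bar w_a)$ and $Y(s)=\log(P_s/P_0)(\omega)-V(s)$. Then $Y(0)=0$ and
$$Y'(s)=\sum_{z\in\omega}H_{\omega-z}(z),\qquad H_\omega=g_s^\omega-g_s .$$

Suppose $\omega\sim P_s$. By (3) and Lemma 2, $Y'(s)-L\langle u_s,H_\omega\rangle$ has second moment at most $CL^2q/N$. In every experiment, $\langle\bar u_s,g_s\rangle=\langle\bar w_b-\bar w_a,1\rangle=0$. So Lemma 3 bounds the second moments of $\langle u_s,g_s^\omega\rangle$ and $\langle u_s,g_s\rangle$ by $Cq/N$. Therefore
$$\mathbb E\sum_\omega P_s(\omega)\,Y'(s)^2\le CL^2q/N=C(\log m)/m, \tag{4}$$
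where this sum runs over configurations $\omega$.

Now let $\omega$ belong to the event in the lemma, and let $s_1$ be the first time that $Y$ reaches $-1$. By Cauchy–Schwarz, $\int_0^{s_1}Y'(s)^2ds\ge1$. The function $V$ is concave and $V(0)=0$, so $V(s)\ge-2\eta\log m$ on $[0,1]$. Thus $P_0(\omega)\le e\,m^{2\eta}P_s(\omega)$ for $s\le s_1$, and
$$P_0(\omega)\le e\,m^{2\eta}\int_0^1P_s(\omega)\,Y'(s)^2\,ds .$$
Sum over these $\omega$, take expectations, and use (4). □

*Step 4 (Many items are confusable).* Work in $\mathcal F_0$, and write $f_0$ for $f$. Define
$$\psi(s)=L\langle w_a,e^{sf_0}-1\rangle,$$
and define $\bar\psi$ in the same way with $\bar w_a$ in place of $w_a$. Then $\bar\psi(1)=0$, and $\bar\psi\ge-LD(\bar w_a,\bar w_b)$ on $[0,1]$. Lemma 3, applied to $f_0e^{sf_0}$ and integrated over $s$, gives
$$\mathbb E\sup_{[0,1]}|\psi-\bar\psi|\le CL\sqrt{q/N}=o(1).$$
By Lemma 2 and Markov's inequality, the event
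$$\mathcal A=\Big\{D(\bar w_a,\bar w_b)\le(1-\epsilon/2)q,\ \ \sup_{[0,1]}|\psi-\bar\psi|\le1\Big\}$$
has probability at least $\epsilon/2-o(1)$. On $\mathcal A$ we also have $\psi''\le CL\|f_0\|^2\le C\log m$.

Given $w$ and $\mathcal F_0$, the events $E_j=\{\sum_{\omega_j}f_0\ge-\eta\log m\}$, for $j\in B$, are independent with a common probability $p_0$. Let $s_*$ minimize the convex function $\psi$ on $[0,1]$. Then $s_*\psi'(s_*)\le0$. On $\mathcal A$ we also have $\psi'(s_*)\ge-1$: the derivative is nonnegative if $s_*<1$, and $\psi'(1)\ge\psi(1)\ge-1$.

Tilt the law of $\sum_{\omega_j}f_0$ exponentially by $s_*$. By (1), its mean becomes $\psi'(s_*)$ and its variance is $O(\log m)$. So it lies within $(\log m)^{2/3}$ of this mean with probability at least $\frac12$. Undoing the tilt gives, on $\mathcal A$,
$$p_0\ge\tfrac12\exp\big(\psi(s_*)-(\log m)^{2/3}\big)\ge m^{-1+\epsilon/2-o(1)} .$$

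We next pass from $f_0$ to $f_j$. In any experiment,
$$\langle w_a,f\rangle=\langle w_a-\bar w_a,e^f-1\rangle-\langle w_a,e^f-1-f\rangle .$$
Lemma 2 gives $\mathbb E\|f_0-f_j\|^2\le Cq|B|/m=o(q)$. Together with Lemma 3, this yields
$$\mathbb E|\langle w_a,f_0-f_j\rangle|\le C\sqrt{q/N}+C\,\mathbb E\big[(\|f_0\|+\|f_j\|)\|f_0-f_j\|\big]=o(q).$$

Call $j$ *stable* if $\langle w_a,e^{3(f_0-f_j)/\eta}-1\rangle\le q$. The last two estimates show that each $j$ is stable w.h.p. Stability of $j$ does not depend on $\omega_j$, which has two consequences.

First, given $w$ and $\mathcal F_0$, it is independent of $E_j$. Since $p_0|B|\to\infty$ on $\mathcal A$, the Chebyshev and Markov inequalities show that, on $\mathcal A$ and outside an event of probability $o(1)$, at least $p_0|B|/3$ items are stable and satisfy $E_j$.

Second, by (1), a stable item has $\sum_{\omega_j}(f_0-f_j)\ge\eta\log m$ with probability at most $m^{-2}$.

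Take a union bound over $B$ for this last event and for the event in Lemma 4. With probability at least $\epsilon/2-o(1)$, at least $p_0|B|/3$ items have $\Lambda_j\ge-2\eta\log m-1$. In that case
$$\sum_{j\in B}e^{\Lambda_j}\ge m^{\epsilon/2-5\eta-o(1)}\to\infty,$$
so the true $S$ has posterior probability $o(1)$.

An output partition corresponds to at most $K!$ type vectors. Hence the probability that it is correct while the true $S$ has posterior probability at most $x$ is at most $K!\,x$. This proves Theorem 1(b). □

## 6 Proofs of Theorems 2 and 3

In the binary model, a labeled rating $(a,i,y)$ with $a_+\ne a_-$ gives a *hint* $a_+y$ at user $i$. This is a sign with mean $\delta\sigma_i$. The other labeled ratings carry no information. Let $\kappa=\gamma t/n$, and let $X_i$ be the posterior mean of $\sigma_i$.

The divergence between the posterior mean tables of the two types with $a_+\ne a_-$ is
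$$\frac1n\sum_i\varphi(X_i),\qquad\text{where}\quad \tfrac12\delta^2x^2\le\varphi(x)\le\delta^2x^2. \tag{5}$$
If $|\bar\sigma|\le\frac12$ w.h.p., all other pairs have expected divergence at least $c$.

We use the following published facts about the SBM.

- **(F1)** [20] For fixed $h$, the labeled radius-$h$ balls around two fixed users converge to independent copies of the tree of Sec. 3, cut at depth $h$. The conditional mean of $\sigma_i$, given $G$ and the labels at distance at least $h$, is $X_i^{(h)}+o(1)$ in probability. Here $X_i^{(h)}$ is $X^{(h)}$ evaluated on the ball around $i$.
- **(F2)** [21, 22] If $\lambda>1$, some labeling $\hat\sigma(G)$ satisfies $|\hat\sigma^\top\sigma|\ge cn$ w.h.p.
- **(F3)** [24, Theorem 1] If the depth-$h$ labels of the tree are flipped independently with a fixed probability below $\frac12$, the conditional mean of the root still converges in law to $X_\infty$. For $\lambda>1$, this limit is not identically zero [25].

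### 6.1 Theorem 2 for $\lambda<1$

Let $t=\Theta(\sqrt{nm\log m})$, so that $n^{-1/2}\ll\kappa\ll1$. It suffices to prove
$$\inf_{\nu\in\mathcal P_\xi}I_\nu(t)\ge(1-o(1))\kappa\chi,\qquad I_\mu(t)\le(1+o(1))\kappa\chi .$$

*Lower bound.* Fix $h$. If the radius-$h$ ball $B_i$ around $i$ contains exactly one hint, with value $y$ at distance $\ell$, set $\hat X_i=\delta\rho^\ell y$. Otherwise set $\hat X_i=0$. The probability that a given user in $B_i$ carries the only hint is $\kappa(1-\gamma|B_i|/n)^{t-1}$.

Ball sizes have bounded moments. So (F1) gives, for bounded $\Phi$ with $\Phi(\cdot,0)=0$,
$$\frac1{\kappa n}\sum_i\mathbb E[\Phi(\sigma_i,\hat X_i)\mid\sigma,G]\ \longrightarrow\ \sum_{\ell\le h}d^\ell\,\mathbb E\Phi(\varsigma,\delta\rho^\ell y_\ell)\quad\text{in }L^1(\mu). \tag{6}$$
Here $\varsigma$ and $y_\ell$ are uniform signs with correlation $\delta\rho^\ell$. The convergence also holds in $L^1(\nu)$, uniformly over $\nu\le\mu/\xi$.

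Apply (6) to the score of the test
$$s=\tfrac12,\qquad f(i,y)=\log\frac{1-\delta y\hat X_i}{1+\delta y\hat X_i}.$$
The score is affine in each $\sigma_i$, and $\mathbb E[\varsigma\mid y_\ell]=\delta\rho^\ell y_\ell$. So the limit is $\sum_{\ell\le h}d^\ell\varphi(\delta\rho^\ell)$. Letting $h\to\infty$ proves the lower bound.

*Upper bound.* We need the following estimate.

**Lemma 5.** $\mathbb E_\mu X_1^2\le(1+o(1))\,\delta^2\kappa/(1-\lambda)$.

*Proof:* Extra information can only increase this second moment. Up to an error $o(\kappa)$, we may therefore give each user an independent Poisson$((1+o(1))\kappa)$ number of hints. We also reveal each true label a Poisson$(\tau/n)$ number of times, where $\tau$ is known and uniform on $[0,\sqrt n]$. Let $Q$ be the resulting second moment.

Let $\mathcal C$ be the observations that do not involve user $1$, and put $Y_j=\mathbb E[\sigma_j\mid\mathcal C]$. Then $\mathbb EY_j^2\le Q$. Given $\mathcal C$ and $\sigma_1=\pm1$, let $P_\pm$ be the law of the neighborhood $\mathcal N$ of user $1$, and let $M_\pm$ be the law of that user's hints and reveals. With Le Cam's divergence $\Delta(P,P')=\frac12\sum\frac{(P-P')^2}{P+P'}$, we have
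$$Q=\mathbb E\,\Delta(P_+\otimes M_+,\,P_-\otimes M_-).$$

Recall that $\sqrt\Delta$ is a metric. Also, $\Delta$ is subadditive over products, as in [25]. Indeed, take the posterior means $x,x'$ of two experiments to be independent under their marginal laws. They are centered, and the divergence of the product is
$$\mathbb E\frac{(x+x')^2}{1+xx'}\le\mathbb E\big[(x+x')^2(1-xx')+2x^2x'^2\big]=\mathbb Ex^2+\mathbb Ex'^2 .$$

Let $\tilde P_\pm$ include each $j$ in $\mathcal N$ independently with probability $\frac dn(1\pm\rho Y_j)$. The indicator for $j$ contributes $\lambda Y_j^2/(n-d)$ to the divergence. Hence
$$\sqrt Q\le\sqrt{(1+o(1))(\delta^2\kappa+\lambda Q)}+\sum_\pm\sqrt{\mathbb E\Delta(P_\pm,\tilde P_\pm)} .$$
It remains to show that $\mathbb E\Delta(P_\pm,\tilde P_\pm)=O(n^{-1/2})$, which is $o(\kappa)$.

Take as reference law the inclusion of each $j$ independently with probability $d/n$. Given $\sigma$, the density of $\mathcal N$ is $W\prod_{j\in\mathcal N}(1\pm\rho\sigma_j)$, where
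$$C^{-1}\le W\le C,\qquad |W-1|\le\frac Cn\Big(\Big|\sum_{j\ne1}\sigma_j\Big|+|\mathcal N|+1\Big).$$
The density of $P_\pm$ is its expectation under the posterior given $\mathcal C$. The density of $\tilde P_\pm$ is its expectation under the product of the posterior marginals.

Both densities are at least $C^{-|\mathcal N|-1}$. They differ by at most $C^{|\mathcal N|+1}(\mathrm{TV}_{\mathcal N}+\varepsilon_n)$, where $\varepsilon_n$ depends only on $\mathcal C$ and $\mathbb E\varepsilon_n^2=O(1/n)$. Here $\mathrm{TV}_{\mathcal N}$ is the total variation distance between the posterior of $\sigma_{\mathcal N}$ and the product of its marginals.

We bound this distance by pinning [17]. Let $H_r$ be the conditional entropy of a uniform user's label in the system without user $1$, after $r$ uniform reveals. This sequence is nonincreasing and at most $\log2$. For $k$ independent uniform users, the expected KL divergence from the product of marginals is $\sum_{l<k}(H_r-H_{r+l})$.

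The number of reveals takes each value with probability at most $2/\sqrt n$, so the average of this sum is at most $2k^2/\sqrt n$. Conditioning on distinct users costs a factor at most $e^k$. By Pinsker's inequality, $\mathbb E[\mathrm{TV}_{\mathcal N}^2\mid|\mathcal N|=k]\le C^k/\sqrt n$ under the reference law. Under that law $\mathbb EC^{|\mathcal N|}=O(1)$, which finishes the proof. □

By (6), both $\mathbb E\sigma_1\hat X_1$ and $\mathbb E\hat X_1^2$ equal $(1+o(1))\delta^2\kappa\sum_{\ell\le h}\lambda^\ell$. Lemma 5 then gives
$$\mathbb E(X_1-\hat X_1)^2\le\Big(\frac{\lambda^{h+1}}{1-\lambda}+o(1)\Big)\kappa .$$
Since $|\varphi(x)-\varphi(x')|\le C(|x|+|x'|)|x-x'|$, Cauchy–Schwarz and (6) give
$$\mathbb E\varphi(X_1)\le\big(\chi+C\lambda^{h/2}+o(1)\big)\kappa .$$
Letting $h\to\infty$ proves the upper bound. □

### 6.2 Theorem 2 for $\lambda>1$

Let $t=\Theta(m\log m)$, so that $t\to\infty$ and $t=o(n)$. We first show that $\liminf\mathbb E_\mu X_1^2\ge\mathbb EX_\infty^2$, following Mossel, Neeman and Sly [23].

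Explore the radius-$h$ ball around user $1$ and delete its interior. Up to $o(1)$ in total variation, what remains is an SBM independent of the explored tree. In it, the leaves of the tree occupy uniformly random vertices with the appropriate labels.

Apply (F2) to this graph. Balance the output by randomly flipping labels on its larger side, which preserves a constant overlap. The hints estimate the overlap to within $o(1)$. So we can correct its sign and add noise until it equals a fixed positive constant plus $o(1)$.

Both labelings are asymptotically balanced, so the leaves are now observed through asymptotically independent binary symmetric channels. Letting $h\to\infty$ and using (F3) proves the claim.

W.h.p. no hint falls in the ball. So (F1) and the tower property give
$$\mathbb E(X_1-X_1^{(h)})^2=\mathbb E(X^{(h)})^2-\mathbb EX_1^2+o(1).$$
This tends to zero as $n\to\infty$ and then $h\to\infty$. By (F1) again, the empirical law of $(\sigma_i,X_i)$ converges in probability to the law of $(\varsigma,X_\infty)$. Since $X_\infty$ is symmetric, it follows that $I_\mu(t)\to I_\infty>0$.

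For $\nu\le\mu/\xi$, use the tests that are optimal under $\mu$. Their scores converge in $\mu$-probability to the limiting divergences, and hence also in $\nu$-probability, uniformly in $\nu$. Scores are bounded, so $\inf_{\nu\in\mathcal P_\xi}I_\nu(t)\ge I_\infty-o(1)$. □

### 6.3 Theorem 3

*Upper bound.* Fix any $\nu\in\mathcal P_0$, and let $v_i$ be the sum of the hints at user $i$. Given $\sigma$, the vector $v$ has mean $\kappa\delta\sigma$ and covariance at most $\kappa$ times the identity. Hence
$$\mathbb E\,X^\top\Pi v=\mathbb E\,\sigma^\top\Pi v\ge\alpha\kappa\delta n,\qquad \mathbb E\,v^\top\Pi v\le\kappa^2\delta^2n+\kappa r .$$
By Cauchy–Schwarz and (5), $I_\nu(t)\ge c\min\{1,t/r\}$. This gives the upper bound on $N_0^\star$.

*Lower bound.* Since $N^\star_0\ge m\log m$, we may assume $r\ge m\log m$. Draw $g$ from the centered Gaussian law with covariance $\frac nr\Pi$. Given $g$, draw independent signs $\sigma_i$ with means $\tanh g_i$.

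The variances of the $g_i$ are at most $A$ and sum to $n$. So $\mathbb E\,\sigma^\top g=\sum_i\mathbb E\,g_i\tanh g_i\ge c_An$ for some $c_A>0$. By the Gaussian Poincaré inequality, $\sigma^\top g/n$, $g^\top g/n$ and $\bar\sigma$ have variance $O(1/r)$. Since $\sigma^\top\Pi\sigma\ge(\sigma^\top g)^2/g^\top g$, the vector $\sigma$ lies in the class w.h.p. when $\alpha\le c_A^2/2$. Let $\nu$ be its law conditioned on this event.

Compare $t$ labeled ratings under $\nu$ with the law in which all hints are fair signs. The second moment of the likelihood ratio is
$$\mathbb E_{\nu\otimes\nu}\big(1+\gamma\delta^2\sigma^\top\sigma'/n\big)^t\le4\,\mathbb E\exp\big(\gamma\delta^2t\,\sigma^\top\sigma'/n\big)\le4e^{t^2/r},$$
where the middle expectation is unconditioned. The last step uses Hoeffding's lemma given $g$ and $\sigma'$, followed by Gaussian concentration. Indeed, $\frac1n\sum_i\sigma'_i\tanh g_i$ is a centered $r^{-1/2}$-Lipschitz function of a standard Gaussian vector.

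The KL divergence for $2t$ ratings is therefore at most $\log4+4t^2/r$. By the chain rule, Pinsker's inequality and monotonicity, it is at least $\frac12\gamma\delta^2t\cdot\frac1n\sum_i\mathbb EX_i^2$, with $X$ computed from $t$ ratings. By (5), $t\,I_\nu(t)\le C(1+t^2/r)$. Hence $N^\star(\nu)\ge c\sqrt{rm\log m}$. □

## 7 Conclusion

For finitely many item types, the value of any side information in learning the items is determined by its quality curve. This covers non-binary ratings, individual tastes and feature models with one formula. For sparse social graphs, it reveals a large gain that the criterion of exact matrix recovery does not detect.

The result has limitations. The algorithm takes exponential time and needs to know the model, or the class of instances. The number of types is fixed, and rating probabilities are bounded away from zero. Theorem 1 applies at $\lambda=1$ and determines the constant in Theorem 3, but we have not evaluated either in closed form.
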